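# The Thinnest Tracking Tube for Differentially-Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness-based planners shrink the safe set by an invariant tube of tracking errors. In flat coordinates, however, a matched disturbance can become unmatched, so this tube cannot be arbitrarily thin. We determine its least size, over all Lipschitz feedback laws, for a chain of $N$ integrators. Suppose a unit-bounded disturbance enters at one unmatched level, and size is measured in a diagonal quadratic norm with positive weights on the flat output and the input. The least radius is then, up to absolute constant factors, one normalized entry of the LQR gain, uniformly in the order, the level and the weights. For a Euclidean unit ball of disturbances, the least Euclidean radius has order $N^{-1/4}e^{2GN/\pi}$, where $G$ is Catalan's constant. Every tuning of the Riccati tube of Agrawal et al. at least doubles this exponent. Our feedback is nonlinear and comes from a causal version of the recent proof of the Komlós conjecture. We prove its existence but give no efficient synthesis.

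## I. INTRODUCTION

A planner-tracker controller certifies safety by keeping the tracking error in a set $\mathcal D$ and planning in the safe set shrunk by $\mathcal D$. Agrawal et al. [1] construct such a controller for differentially-flat systems, with $\mathcal D$ an ellipsoid obtained from a modified Riccati equation. They note that flat coordinates turn matched disturbances into unmatched ones, and they suggest a line search to reduce $\mathcal D$. This raises a question: *what does the mismatch cost, that is, how thin could any tracker make the tube?*

For a given low-order system, tubes can be computed by reachability analysis [2] or set iterations [3]. Closed-form sufficient conditions for nonexistence are known in discrete time [4]. Invariant sets are also a standard route to peak-optimal feedback [5], where nonlinear laws can outperform linear ones [6]. For quadratic costs, Riccati solutions of integrator chains can grow exponentially with the order [7]. The closest sharp results are those of Gabushin and Kalyabin on half-line Kolmogorov inequalities and extension operators in $L^2$ [8]–[10], where trigonometric products and Catalan's constant already appear. They concern the energy of one transient. To our knowledge, matching bounds, uniform in the order, were not known for the peak under persistent disturbances and arbitrary feedback.

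We prove such bounds. Theorem 1 shows that, for one disturbed level and diagonal weights, an LQR gain determines the least tube up to absolute constants. Theorem 2 treats the disturbance ball of [1] and quantifies the conservatism of its ellipsoid. Proposition 1 shows that linear trackers cannot attain the bound of Theorem 1 uniformly. The construction adapts the splitting argument of Karingula and Lovett [11], which simplifies the solution of the Komlós problem by Guo, Fang and Lu [12].

## II. PRELIMINARIES

The Euclidean and operator norms are $\|\cdot\|$, the $L^2$ norm is $\|\cdot\|_2$, and $\|h\|_{H^1}^2=\|h\|_2^2+\|h'\|_2^2$. A hat denotes the Laplace transform, and $H^2$ is the Hardy space of the right half-plane. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. A *strategy* is a nonanticipating map from disturbances to inputs.

### A. Flat Error Dynamics and Tubes

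In Brunovský coordinates the flat error system consists of integrator chains. We study one chain, of length $N\ge2$:
$$\dot\xi_{j-1}=\xi_j+w_j\quad(1\le j\le N),\qquad \xi_N=v. \tag{1}$$
In matrix form, $\dot\xi=A\xi+Bv+w$ with $\xi=(\xi_0,\dots,\xi_{N-1})$. We take $w=Ed$, where $d$ is any measurable signal with $\|d(t)\|\le1$. All radii scale linearly with this bound. The case $E=e_k$ is a disturbance at *level* $k$, unmatched if $k<N$. The model in [1] is $E=I$.

Fix weights $q_0,\dots,q_N\ge0$ with $q_0,q_N>0$, and set $y=(\sqrt{q_j}\,\xi_j)_{j=0}^N$.

**Definition 1.** A *tube* is a nonempty compact set $\mathcal D$ with a Lipschitz feedback $v=\pi(\xi)$ that keeps $\mathcal D$ invariant for every $d$. The infimum of $\max_{\mathcal D}\|y\|$ over all tubes is $\rho(E)$.

**Example 1 (Thrust vehicles: Mismatch).** Consider
$$x^{(k)}=(u_1+d)(\cos\theta,\sin\theta),\qquad \theta^{(k)}=u_2 .$$
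This is the unicycle for $k=1$ and, up to gravity, the planar quadrotor for $k=2$. Where $u_1\ne0$, a flat state consists of $x$ and $u_1(\cos\theta,\sin\theta)$, each with $k-1$ derivatives. Each axis becomes (1) with $N=2k$, and the matched disturbance lands at level $k$.

### B. The Spectral Factor

Let $\Phi(s)=\sum_{j=0}^Nb_js^j$ be the Hurwitz polynomial with positive coefficients such that
$$\Phi(s)\Phi(-s)=\sum_jq_j(-s^2)^j. \tag{2}$$
The LQR law minimizing $\|y\|_2$ is $v=-\sum_{j<N}(b_j/b_N)\xi_j$, with $b_N=\sqrt{q_N}$. The stable filter
$$\Theta(s)=(\sqrt{q_j}\,s^j)_{j=0}^N/\Phi(s)$$
satisfies $\|\Theta(i\omega)\|=1$.

Let $X$ be a random variable with $\Pr(X=j)=b_j/\Phi(1)$. Denote its mean by $\mu$ and its variance by $m$.

**Lemma 1.**

(a) $|\Phi(-z)|\le|\Phi(i|z|)|\le|\Phi(z)|$ for $\operatorname{Re}z\ge0$.

(b) $|\Phi(e^{i\theta})|\le\Phi(1)e^{-m\theta^2/20}$ for $|\theta|\le\pi$.

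(c) $|\Phi(z)|\le|z|^\mu\Phi(1)e^{-m/3}$ on the discs $|z\mp i|\le1/10$.

(d) $\max_jb_j\lesssim\Phi(1)/\sqrt{1+m}$. If $b_{k-1}=b_{k+1}$, then $b_k\asymp\Phi(1)/\sqrt{1+m}$.

*Proof.* (a) The second inequality says $\|\Theta(z)\|\le1$, which is the maximum principle. The first follows because $|\Phi(z)\Phi(-z)|\le|\Phi(i|z|)|^2$ by (2).

(b) The polynomial $\Phi$ is a product of linear and quadratic factors with positive coefficients. Hence, for real $u$, the law proportional to $b_je^{ju}$ is that of a sum of independent $\{0,1,2\}$-valued variables. Let $m(u)$ be its variance.

A summand with law $(p_0,p_1,p_2)$ has variance $\sigma^2=\sum_{j<l}p_jp_l(l-j)^2$. The squared modulus of its characteristic function is
$$1-2\sum_{j<l}p_jp_l\big(1-\cos(l-j)\theta\big)\le1-\sigma^2\sin^2\theta .$$
Therefore
$$|\Phi(e^{u+i\theta})|\le\Phi(e^u)e^{-m(u)\sin^2\theta/2}. \tag{3}$$
This gives (b) for $|\theta|\le\pi/2$. For the other angles, (a) gives the bound $|\Phi(i)|\le\Phi(1)e^{-m/2}$.

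(c) We have $m(u)=\partial_u^2\log\Phi(e^u)$. Its derivative is the sum of the third central moments of the summands, so $|m'(u)|\le2m(u)$. For $|u|\le0.11$ it follows that
$$0.8m\le m(u)\le1.25m,\qquad \Phi(e^u)\le\Phi(1)e^{\mu u+0.01m}.$$
On the discs, $|u|\le0.11$ and $\sin^2\theta\ge0.99$. Now apply (3).

(d) The upper bound follows from (b) by Fourier inversion. Total nonnegativity of the Hurwitz matrix [13] gives $b_jb_{j+1}\ge b_{j-1}b_{j+2}$, so $b_{j+1}/b_{j-1}$ is nonincreasing. If $b_{k-1}=b_{k+1}$, then $k$ is a most likely value in its parity class, and $k\pm1$ are both most likely in the other class.

We claim that $\Pr(X\equiv k\bmod2)\gtrsim1$. For $m\ge1/4$ this is (b) at $\theta=\pi$. For $m<1/4$, an independent copy $X'$ gives
$$1-\max_j\Pr(X=j)\le\mathbb E(X-X')^2<1/2 .$$
So some value has probability above $1/2$. It has the parity of $k$, since the other class has two equal maxima.

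By Chebyshev's inequality, half the mass of the class of $k$ lies on $O(\sqrt{1+m})$ values. The lower bound follows. ∎

## III. CONTROLLER CONSTRUCTION

The tracker decomposes the disturbance direction into exponential modes. An unstable mode would be cheap to handle if future disturbances were known, so the tracker guesses them. The guesses need not be accurate. They are chosen so that their errors never add up to a large peak.

### A. Guessing Against an Adversary

A *predictor* for $\eta\in[-1,1]^M$ is a sequence of functions $g_n=g_n(\eta_1,\dots,\eta_{n-1})\in[-2,2]$. The induction below is that of [11, Lemma 1.4]. What we add is that its last step leaves room for an adversary's move.

**Lemma 2.** Let $f$ be a probability density on $\mathbb R^l\times\{0,1\}^j$ with mean $\bar x$. Suppose $u_1,\dots,u_M\in\mathbb R^l$, padded with zeros, satisfy $\int\min\{f,f(\cdot+6u_n)\}\ge2/3$. Then some predictor satisfies
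$$\bar x+\sum_n(\eta_n-g_n)u_n\in\operatorname{conv}\{f>0\}\quad\text{for all }\eta .$$

*Proof.* We use induction on $M$, for all $j$ at once. For $M=0$, the mean lies in the convex hull. Otherwise put $u=u_M$ and
$$\tilde f(x,0)=\tfrac12\max_\pm f(x\pm3u),\qquad \tilde f(x,1)=\tfrac12\min_\pm f(x\pm3u).$$
The map $f\mapsto\tilde f$ is monotone, preserves mass, and commutes with translations. Applying it to $\min\{f,f(\cdot+6u_n)\}$ shows that $\tilde f$ inherits the overlap hypothesis. Its mean is $(\bar x,\sigma)$ with $\sigma\ge1/3$.

By induction there are $g_1,\dots,g_{M-1}$ such that
$$\Big(\bar x+\sum_{n<M}(\eta_n-g_n)u_n,\ \sigma\Big)=\sum_i\alpha_i(x_i,\epsilon_i),$$
a convex combination of points where $\tilde f>0$. Fix this representation as a function of $\eta_1,\dots,\eta_{M-1}$.

If $\epsilon_i=0$, choose $t_i=\pm3$ with $f(x_i+t_iu)>0$. Set $g_M=-\sum_{\epsilon_i=0}\alpha_it_i$, so $|g_M|\le3(1-\sigma)\le2$. If $\epsilon_i=1$, both points $x_i\pm3u$ lie in $\{f>0\}$, and we take $t_i=\eta_M/\sigma\in[-3,3]$. Then $\sum_i\alpha_i(x_i+t_iu)$ is the required point, and it lies in the convex hull. ∎

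We need a bound in a Euclidean norm, with no dependence on its dimension or on the horizon. We estimate overlaps by Fisher information, as Smirnov and Vershynin do [14], but use a Gaussian density multiplied by barriers.

**Lemma 3.** Let $h\in H^1(\mathbb R;\mathbb C^l)$ and let $t_1,\dots,t_M$ be distinct integers. Some predictor with $g_1=0$ satisfies
$$\sup_t\Big\|\sum_n(\eta_n-g_n)h(t-t_n)\Big\|\lesssim\|h\|_{H^1}\quad\text{for all }\eta .$$

*Proof.* Normalize $\|h\|_{H^1}=1$. For $\tau\in\mathbb Z$ and $x\in\mathbb R^M$, let $H_\tau x$ be the restriction of $\sum_nx_nh(\cdot-t_n)$ to $[\tau,\tau+1]$. View it in the real Hilbert space $H^1([\tau,\tau+1];\mathbb C^l)$. The numbers $\alpha_{\tau n}=\|H_\tau e_n\|^2$ have row and column sums at most one.

Choose $J$ so that $\|H_\tau x\|\le1$ whenever $|\tau|>J$ and $x\in[-3,3]^M$. Define
$$f(x)\propto e^{-\|x\|^2/2}\prod_{|\tau|\le J}U_\tau(x)^4,\qquad U_\tau=\big(1-\tfrac12\|H_\tau x\|^2\big)_+ .$$
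This density is even and $C^2$, and $\{f>0\}$ is convex.

Let $\mathbb E'$ refer to the density with the factor $U_\tau^4$ removed. By the Brascamp–Lieb inequality [15], a standard Gaussian density times a log-concave function has covariance at most $I$. Thus $\mathbb E'\|H_\tau x\|^2\le\sum_n\alpha_{\tau n}\le1$, and $\mathbb E'U_\tau\ge1/2$. Jensen's inequality gives
$$\mathbb E_fU_\tau^{-2}=\frac{\mathbb E'U_\tau^2}{\mathbb E'U_\tau^4}\le\frac1{(\mathbb E'U_\tau)^2}\le4 .$$
Where $U_\tau>0$,
$$-\partial_n^2\log U_\tau=\frac{\alpha_{\tau n}}{U_\tau}+\frac{\langle H_\tau x,H_\tau e_n\rangle^2}{U_\tau^2}\le\frac{2\alpha_{\tau n}}{U_\tau^2}.$$
Since $\int\partial_n^2f=0$, we obtain
$$\Big(\int|\partial_nf|\Big)^2\le\mathbb E_f(\partial_n\log f)^2=-\mathbb E_f\partial_n^2\log f\le1+32\sum_\tau\alpha_{\tau n}\le33 .$$

For $u_n=e_n/54$, the overlaps are therefore at least $1-3\sqrt{33}/54>2/3$. Lemma 2 gives $\|H_\tau(\eta-g)\|\le54\sqrt2$ for $|\tau|\le J$, and the choice of $J$ covers the other $\tau$. Sobolev embedding on unit intervals yields the supremum bound. Finally, replacing $g(\eta)$ by $(g(\eta)-g(-\eta))/2$ preserves the bound and makes $g_1=0$. ∎

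### B. From Strategies to Tubes

Allow $E$, $d$ and $v$ to be complex. Let $\nu(E)$ be the infimum of those $r$ such that, on every finite horizon, some strategy keeps $\|y\|\le r$ from $\xi(0)=0$.

The LQR law shows that $\nu$ is finite. Strategies can be added and scaled, so $\nu$ is a seminorm on matrices of a given size. In particular, the integral triangle inequality, the maximum principle and Cauchy's estimates hold for $\nu$. Also, $\nu(ac^T)\le\nu(a)\|c\|$ for vectors $a,c$.

The next lemma is a standard viability argument, in the spirit of [5].

**Lemma 4.** For real $E$, $\rho(E)\le\nu(E)$.

*Proof.* Fix $r>\nu(E)$. Let $\mathcal K_T$ be the set of real states from which a real strategy keeps $\|y\|\le r$ on $[0,T]$. These sets are convex and decrease with $T$. They contain $0$, by taking real parts, and are bounded for $T\ge1$ because $q_0,q_N>0$. Put $\mathcal K=\bigcap_T\overline{\mathcal K_T}$.

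Fix $x\in\mathcal K$ and a constant $d$. Take $x_T\in\mathcal K_T$ with $x_T\to x$, and pass to a weak limit of the corresponding inputs on $[0,1]$. The limit trajectory stays in $\mathcal K$ and has $\|y\|\le r$.

Let $\mathbf n$ be an outer normal to $\mathcal K$ at $x$, and choose $d$ to maximize $\mathbf n^TEd$. Averaging the input over $[0,t]$ and letting $t\to0$ along a subsequence gives a $v$ with
$$\|y(x,v)\|\le r,\qquad \mathbf n^T(Ax+Bv)+\|E^T\mathbf n\|\le0. \tag{4}$$

Let $\mathcal E$ be a strict Lyapunov ellipsoid of the undisturbed LQR loop on which $\|y\|<\epsilon$. Put $\mathcal D=\mathcal K+\mathcal E$. Each boundary point of $\mathcal D$ has a unique unit normal, which varies continuously. That point is a sum of points of $\mathcal K$ and $\mathcal E$ having the same normal. Adding their inputs gives (4) with strict inequalities and with $r+\epsilon$ in place of $r$.

These conditions are open in the boundary point and convex in $v$. A partition of unity therefore gives a Lipschitz selection on $\partial\mathcal D$. Its positively homogeneous extension is Lipschitz, makes the vector field point strictly inward, and has $\|y\|\le r+\epsilon$ on $\mathcal D$. ∎

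### C. Exponential Modes

Let $a(z)=(1,z,\dots,z^{N-1})^T$.

**Lemma 5.** For $|z|\le2$ and $\alpha=\operatorname{Re}z$,
$$\nu(a(z))\lesssim\begin{cases}|\Phi(z)|/\alpha^2,&\alpha>0,\\ |\Phi(i|z|)|/\alpha^2,&\alpha<0.\end{cases} \tag{5}$$
Moreover,
$$\nu(a(e^{i\theta}))\lesssim\Phi(1)e^{-m\theta^2/30}\qquad(|\theta|\le\pi). \tag{6}$$

*Proof. First, let $\alpha<0$.* Solve $\dot\chi=z\chi+d$ from zero and apply $v=z^N\chi$. Then $\xi_j=z^j\chi$, so $\|y\|\le|\Phi(i|z|)|/|\alpha|$.

*Second, let $\alpha>0$.* Take an integer horizon $T$ and extend $d$ by zero. Define $v$ by $\sum_{j=0}^Nb_j\xi_j=\psi$, where the new input $\psi$ vanishes for $t<0$. Introduce the anticipating signal
$$\chi(t)=\int_t^\infty e^{z(t-\tau)}d(\tau)\,\mathrm d\tau,\qquad|\chi|\le1/\alpha .$$
The variables $\zeta_j=\xi_j+z^j\chi$ vanish at $-\infty$ and satisfy $\dot\zeta_j=\zeta_{j+1}$ and $\sum_jb_j\zeta_j=\psi+\Phi(z)\chi$. Hence
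$$y=\Theta*(\psi+\Phi(z)\chi)-\Phi(z)\Theta(z)\chi. \tag{7}$$
The last term has norm at most $|\Phi(z)|/\alpha$.

For $1\le n\le T$, the number $\eta_n=\int_{n-1}^ne^{z(n-\tau)}d(\tau)\,\mathrm d\tau$ is known at time $n$, and $|\eta_n|\le e^2$. Put $\phi(t)=e^{zt}(1-|t|)_+$. The integer translates of $(1-|t|)_+$ sum to one, so
$$\chi(t)=\chi_c(t)+\sum_{l\ge0}e^{-zl}\sum_n\eta_n\phi(t-n+l).$$
Here the $n$-th interval contributes to $\chi_c$ the amount $-\int_{n-1}^te^{z(t-\tau)}d(\tau)\,\mathrm d\tau$ on $[n-1,n]$, the amount $-\eta_n\phi(t-n)$ on $[n,n+1]$, and zero elsewhere. Thus $\chi_c$ is causal.

Let $h=\Theta*\phi$. Plancherel's theorem gives $\|h\|_{H^1}=\|\phi\|_{H^1}\lesssim1$. For each $l$, split the indices $n$ into residue classes modulo $l+1$. Apply Lemma 3 in each class, separately to the real and imaginary parts of $\eta_n/e^2$, and rescale. This gives guesses $g_{n,l}$ for $\eta_n$ that vanish for $n\le l+1$ and are otherwise known at time $n-l-1$. That is exactly when the pulse $\phi(t-n+l)$ begins. Therefore
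$$\psi(t)=-\Phi(z)\Big[\chi_c(t)+\sum_le^{-zl}\sum_ng_{n,l}\phi(t-n+l)\Big]$$
is a strategy. The first term of (7) now has norm
$$|\Phi(z)|\,\Big\|\sum_le^{-zl}\sum_n(\eta_n-g_{n,l})h(t-n+l)\Big\|\lesssim|\Phi(z)|\sum_{l\ge0}(l+1)e^{-\alpha l}\lesssim\frac{|\Phi(z)|}{\alpha^2}.$$
This proves (5).

*Finally, we cross the imaginary axis.* Outside the discs $|z\mp i|\le1/20$, (6) follows from (5) and Lemma 1(b),(c). Inside them we use a classical maximum-principle device. On the circle $|z-i|=1/10$, we have $|(z-i)^2+1/100|=|\operatorname{Re}z|/5$. By (5) and Lemma 1(c), the analytic function
$$\big((z-i)^2+1/100\big)^2z^{-\mu}a(z)$$
has seminorm $\lesssim\Phi(1)e^{-m/3}$ on this circle, and hence inside it. When $|z|=1$ and $|z-i|\le1/20$, the scalar factor has modulus $\gtrsim1$. This gives (6) there, and the point $-i$ is treated in the same way. ∎

## IV. MAIN RESULT

Two further lemmas supply the matching lower bound. For $1\le k\le N$, define
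$$Z_k(s)=\sum_{j\ge k}(-s)^{j-k}\Big(b_j-\frac{q_js^j}{\Phi(s)}\Big)=-\sum_{j<k}(-s)^{j-k}\Big(b_j-\frac{q_js^j}{\Phi(s)}\Big).$$
The two expressions agree by (2). The first shows that $Z_k$ is stable, and the second that it is strictly proper.

Fix $0<p<1$. Use the first expression at $p$, the second at $1/p$, and the inequality $\Phi(s)\ge b_ks^k$ for $s>0$. Since $\sum_jq_j=|\Phi(i)|^2$, this gives
$$\Delta_k:=Z_k(p)-Z_k(1/p)\ge b_k-\sum_{j\ne k}p^{|j-k|}b_j-\frac{q_k+p^2|\Phi(i)|^2}{b_k}. \tag{8}$$

**Lemma 6.** If $\xi(0)=0$ and $w=ue^{-pt}$ with $u\in\mathbb R^N$, then every input gives $\|y\|_2\ge p\,|\sum_ku_k\Delta_k|$.

*Proof.* Assume $y\in L^2$. Observability from $\xi_0$ implies that every $\xi_j$ is in $L^2$. Substituting $\hat\xi_j=s^j\hat\xi_0-\sum_{k\le j}s^{j-k}\hat w_k$ yields
$$\Theta(-s)^T\hat y(s)=\sum_jb_j\hat\xi_j(s)+\sum_kZ_k(-s)\hat w_k(s). \tag{9}$$
The first sum lies in $H^2$. With $Z=\sum_ku_kZ_k$, the component of (9) orthogonal to $H^2$ is $(Z(-s)-Z(p))/(s+p)$. Its norm is at most $\|y\|_2$. Evaluating it at $s=-1/p$ and using Cauchy–Schwarz gives
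$$\frac{|Z(p)-Z(1/p)|}{1/p-p}\le\sqrt{p/2}\,\|y\|_2,$$
which implies the claim. ∎

**Lemma 7.** Suppose a strategy, from some initial state, keeps the state uniformly bounded and $\|y\|\le r$ for all disturbances $w=ud$ with $|d|\le1$. Then $r\ge p(1-e^{-p})|\sum_ku_k\Delta_k|$.

*Proof.* Take independent uniform signs $\epsilon_0,\dots,\epsilon_{M-1}$ and the admissible disturbance
$$d(t)=(1-e^{-p})\sum_n\epsilon_ne^{-p(t-n)}\mathbf 1_{t\ge n}.$$
Switch to LQR at time $M$. Then $\|y\|_2^2\le Mr^2+C'$, with $C'$ independent of $M$.

By nonanticipation, $\mathbb E[\epsilon_n\xi]$ vanishes up to time $n$. Afterwards it solves (1) with input $\mathbb E[\epsilon_nv]$ and disturbance $(1-e^{-p})ue^{-p(t-n)}$. Lemma 6 and Bessel's inequality give
$$Mp^2(1-e^{-p})^2\Big|\sum_ku_k\Delta_k\Big|^2\le\sum_n\|\mathbb E[\epsilon_ny]\|_2^2\le Mr^2+C'.$$
Let $M\to\infty$. ∎

**Theorem 1 (Main Result).** There are absolute constants $c,C>0$ such that, for all $1\le k<N$ and all weights $q_j\ge0$ with $q_0,q_N>0$,
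$$c\,b_k\le\rho(e_k)\le C\,b_k .$$
That is, the least tube radius is comparable to $\sqrt{q_N}$ times the LQR gain on $\xi_k$.

*Proof. First, we normalize time.* The substitution $\tilde\xi_j(t)=\sigma^{k-j}\xi_j(t/\sigma)$ preserves (1) and the disturbance bound at level $k$. It replaces $q_j$ by $\sigma^{2(j-k)}q_j$ and $b_j$ by $\sigma^{j-k}b_j$, leaving $b_k$ and $\rho(e_k)$ unchanged. Choose $\sigma$ so that $b_{k-1}=b_{k+1}$.

*Second, we prove the upper bound.* Since $e_k=\frac1{2\pi}\int_{-\pi}^\pi a(e^{i\theta})e^{i(1-k)\theta}\,\mathrm d\theta$, Lemmas 4, 5 and 1(d) give
$$\rho(e_k)\le\nu(e_k)\lesssim\Phi(1)\int_{-\pi}^\pi e^{-m\theta^2/30}\,\mathrm d\theta\lesssim\frac{\Phi(1)}{\sqrt{1+m}}\lesssim b_k .$$

*Finally, we prove the lower bound.* Lemma 1 gives $b_j\lesssim b_k$ for all $j$, and $|\Phi(i)|\lesssim b_k$. For a sufficiently small absolute $p$, (8) therefore yields
$$\Delta_k\ge b_k/2-q_k/b_k. \tag{10}$$
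If $q_k\le b_k^2/4$, apply Lemma 7 with $u=e_k$. Otherwise take $d\equiv1$. Since $\xi_{k-1}$ stays bounded, the time average of $\xi_k$ tends to $-1$. Hence $\rho(e_k)\ge\sqrt{q_k}>b_k/2$. ∎

**Corollary 1.** For $1\le k<N$, let
$$c_{N,k}=\prod_{j=1}^k\frac{\cos((j-1)\pi/2N)}{\sin(j\pi/2N)}.$$
For a disturbance of size $\bar w$ at level $k$, a tube with $|\xi_0|\le r_0$ and $|v|\le r_N$ exists if $r_0^{1-k/N}r_N^{k/N}>C\,c_{N,k}\bar w$. None exists if $r_0^{1-k/N}r_N^{k/N}<(c/\sqrt2)\,c_{N,k}\bar w$.

*Proof.* Take $q_0=r_0^{-2}$, $q_N=r_N^{-2}$ and all other weights zero. Then $\Phi$ is a rescaled Butterworth polynomial, and the classical coefficient formula gives $b_k=c_{N,k}r_0^{k/N-1}r_N^{-k/N}$. The box lies between the sets $\|y\|\le1$ and $\|y\|\le\sqrt2$. ∎

**Example 2 (Thrust vehicles: Least tube).** For a unicycle axis, $\rho(e_1)\asymp(q_1+2\sqrt{q_0q_2})^{1/2}$ for all admissible weights. For a planar quadrotor axis, $c_{4,2}=2+\sqrt2$, and the least product of position margin and flat-input margin has order $\bar w^2$.

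**Discussion.** Scaling alone explains the exponents in Corollary 1. The content of Theorem 1 is that a single Riccati equation captures the whole dependence on the order, the level and the weights, with no logarithmic loss. By Lemma 7, the lower bound also applies to trackers with memory. It concerns the flat error model, in which $w$ is an arbitrary bounded signal as in [1]. A controller that uses more of the nonlinear plant's structure may do better.

## V. COMPARISON WITH LINEAR TRACKERS

*The Riccati tube.* For $E=I$, the design in [1] chooses $Q\succ0$ and $R,\gamma>0$ so that
$$PA+A^TP-PBR^{-1}B^TP=-Q-P^2/\gamma^2$$
has a solution $P\succ0$. With $v=-\frac12R^{-1}B^TP\xi$, completing the square gives
$$\tfrac{\mathrm d}{\mathrm dt}\,\xi^TP\xi\le-\xi^TQ\xi+\gamma^2\|w\|^2. \tag{11}$$
The resulting tube is $\mathcal D_{\rm Ric}=\{\xi^TP\xi\le\gamma^2\lambda_{\max}(P)/\lambda_{\min}(Q)\}$.

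**Theorem 2.** Let $E=I$ and $N\ge2$, with the input unconstrained. Let $r_N^*$ be the infimum of $\max_{\mathcal D}\|\xi\|$ over all tubes, and let $G=0.9159\ldots$ be Catalan's constant. Then
$$r_N^*\asymp N^{-1/4}e^{2GN/\pi}.$$
For every admissible $(Q,R,\gamma)$,
$$\max_{\mathcal D_{\rm Ric}}\|\xi\|\gtrsim N^{-1}e^{4GN/\pi}.$$

The two exponential rates are approximately $1.79^N$ and $3.21^N$.

*Proof.* Take all $q_j=1$ and put $\beta_N=(\sum_jb_j^2)^{1/2}$.

*First, we estimate $\beta_N$.* The roots of $\Phi$ lie on the unit circle. Its factors are thus $1+s$ or $1+2\kappa s+s^2$ with $0<\kappa<1$, with variances $1/4$ and $1/(1+\kappa)$. Hence $m\asymp N$. We get $\sum_j\Pr(X=j)^2\asymp N^{-1/2}$, from above by Lemma 1(d) and from below by Chebyshev and Cauchy–Schwarz. The Poisson formula gives
$$\log\Phi(1)=\frac1\pi\int_0^\infty\frac{\log\sum_j\omega^{2j}}{1+\omega^2}\,\mathrm d\omega=\frac{2N}\pi\int_1^\infty\frac{\log\omega}{1+\omega^2}\,\mathrm d\omega+O(1).$$
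Indeed, $\log\sum_j\omega^{2j}-2N\log^+\omega$ lies between $0$ and $-\log(1-\min(\omega,1/\omega)^2)$. The last integral is $G$, so $\beta_N\asymp N^{-1/4}e^{2GN/\pi}$.

*Second, we bound $r_N^*$ above.* On $|z-1|\le1/2$, (5) gives $\nu(a(z)/\Phi(z))\lesssim1$. By Cauchy's estimates,
$$a(z)=\Phi(z)\sum_{l\ge0}a_l(z-1)^l,\qquad\nu(a_l)\lesssim2^l .$$
Split the identity $I=\frac1{2\pi}\int a(z)a(z)^*\,\mathrm d\theta$, with $z=e^{i\theta}$, into the arc $\Gamma=\{|z-1|\le1/4\}$ and its complement. The arc contributes $\sum_la_lc_l^T$, where
$$c_l=\frac1{2\pi}\int_\Gamma\Phi(z)(z-1)^l\,\overline{a(z)}\,\mathrm d\theta .$$
Bessel's inequality gives $\|c_l\|\le4^{-l}\beta_N$, so this part has seminorm $\lesssim\beta_N$. By (6), the complement has seminorm $\lesssim\sqrt N\,\Phi(1)e^{-m/480}\lesssim\beta_N$. Lemma 4 gives $r_N^*\le\rho(I)\lesssim\beta_N$.

*Third, we bound $r_N^*$ below.* The disturbance $w\equiv e_1$ shows that every tube has radius at least one. Both lower bounds therefore need only be proved for large $N$.

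Set $w_N=0$ and regard $\xi_{N-1}$ as the input of a chain of length $N-1$. With unit weights, the output $y$ of this shorter chain is the original $\xi$. From now on, $b_j$ and $\beta=\beta_{N-1}\asymp\beta_N$ refer to the shorter chain, so $b_0=b_{N-1}=1$ and $|\Phi(i)|^2=N$. Take $u_k=b_k/\beta$ and $p=1/5$. By (8) and Cauchy–Schwarz,
$$\sum_{k=1}^{N-1}u_k\Delta_k\ge\frac1\beta\Big(\beta^2-\frac{2p}{1-p}\beta^2-N^2\Big)\ge\frac\beta4 \tag{12}$$
for large $N$. Lemma 7 gives $r_N^*\gtrsim\beta$.

*Finally, we treat $\mathcal D_{\rm Ric}$.* Its radius is $\tilde\gamma\sqrt{\operatorname{cond}P}$, where $\tilde\gamma=\gamma/\sqrt{\lambda_{\min}(Q)}$. From the zero state, (11) gives $\|\xi\|_2\le\tilde\gamma\|w\|_2$. Lemma 6 and (12) then imply $\tilde\gamma\gtrsim\beta$.

Let $S$ be the LQR value matrix of the shorter chain and $K=(b_0,\dots,b_{N-2})^T$. Its Riccati equation is $A^TS+SA+I=KK^T$, so $\|S\|\ge(\beta^2-2)/2$. Let $x$ be a unit top eigenvector of $S$.

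Along an undisturbed trajectory of the Riccati tracker, (11) gives $\|\xi(t)\|^2\le\operatorname{cond}P\,\|\xi(0)\|^2$. The derivatives of orders $0,\dots,N-1$ of $e^{-t/N}\xi_0(t)$ form the vector $e^{-t/N}L\xi(t)$, where $L_{jl}=\binom jl(-1/N)^{j-l}$. The entries on the $n$-th subdiagonal of $L^{\pm1}$ are at most $1/n!$ in modulus, so $\|L^{\pm1}\|\le e$.

Choose $\xi(0)=L^{-1}(x,0)$. Then $e^{-t/N}L\xi(t)$ is a state-input trajectory of the shorter chain starting at $x$, and
$$\|S\|\le\int_0^\infty e^{-2t/N}\|L\xi(t)\|^2\,\mathrm dt\le\tfrac12e^4N\operatorname{cond}P .$$
The radius is therefore $\gtrsim\beta^2/\sqrt N$, as claimed. ∎

*General linear trackers.* Although a linear design predicts the least radius in Theorem 1, linear feedback cannot always achieve it.

**Proposition 1.** Let $N=2k$, $E=e_k$, $q_0=q_N=1$, and let the other weights vanish. There are numbers $\Lambda_N\to\infty$ such that every stabilizing linear time-invariant state feedback, static or dynamic, has $\sup_{d,t}\|y(t)\|\ge\Lambda_N\,\rho(e_k)$.

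*Proof.* Here $\Phi$ is the Butterworth polynomial. It is palindromic, so (10) gives $\Delta_k\ge b_k/2$.

Let $y$ be the closed-loop impulse response, which satisfies (9) with $\hat w=e_k$. Multiply (9) by $F(s)=(s+p)^{-1}-(s+1/p)^{-1}$ and integrate over the imaginary axis. The $H^2$ term contributes zero, and residues give
$$\Delta_k=\int_0^\infty f_N(t)^Ty(t)\,\mathrm dt,\qquad f_N(t)=\frac1{2\pi}\int F(i\omega)\Theta(-i\omega)e^{-i\omega t}\,\mathrm d\omega .$$
The worst-case peak is at least the $L^1$ norm of each of the two nonzero components of $y$. By Theorem 1, it suffices to show that $\sup_t\|f_N(t)\|\to0$.

Write $\Phi(s)=\prod_{j=1}^N(1+z_js)$ with $z_j=e^{i(2j-N-1)\pi/2N}$. For $1\le l\le N$, we have $\sum_jz_j^l=\sin(l\pi/2)/\sin(l\pi/2N)$. Expanding the logarithm gives, locally uniformly in $|\omega|<1$,
$$\log\Phi(i\omega)=iN\varphi(\omega)+o(1),\qquad\varphi(\omega)=\frac2\pi\sum_{l\text{ odd}}\frac{\omega^l}{l^2}.$$
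Also $\Phi(s)=s^N\Phi(1/s)$. On a compact interval avoiding $0,\pm1$, each component of $\Theta$ is therefore either $o(1)$ or $e^{\pm iN\varphi(\omega^{\pm1})}+o(1)$.

These phases have nonvanishing second derivatives. By van der Corput's lemma, the integral over such an interval tends to zero uniformly in $t$. The remaining frequencies contribute arbitrarily little, because $F$ is integrable and $\|\Theta(i\omega)\|=1$. ∎

## VI. CONCLUSIONS

For one disturbed level of a flat error chain and diagonal weights, the least invariant tube is determined up to absolute constants by one LQR gain. For a ball of disturbances, its radius grows by a factor of about $1.79$ per integrator, while the Riccati ellipsoid of [1] grows at a rate of at least $e^{4G/\pi}\approx3.21$. Our constants are not optimized, so the results give no numerical improvement for a particular low-order vehicle. Sharp constants, non-diagonal weights and an efficient implementation of the predictor remain open.
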